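# Sliced Inverse Regression When Predictors Are Missing at Random One at a Time

Claude

*Autonomous unpublished manuscript*

When several predictors are incomplete, the missing at random assumption is sometimes imposed on each missingness indicator separately. This leaves open which predictors go missing together. We ask what this marginal assumption identifies. The answer involves the hybrid method of Li and Lu (2008), which applies sliced inverse regression (SIR) to inverse probability weighted imputations and was proposed without theoretical justification. The central subspace need not be identified, even in a normal linear model, but the imputed predictors always dominate the true ones in convex order. Our main result is a converse. Suppose the observed data agree with a model having conditionally normal missing predictors and independent indicators, with covariance eigenvalues and missingness odds bounded above and below. For a fixed number of linear combinations that are sufficiently spread over the missing predictors, every law allowed by the convex order is then approximated by a full-data law that satisfies the marginal assumption and reproduces the observed-data law exactly. Consequently, when the hybrid directions are spread in this way, they asymptotically maximize the worst-case canonical correlations with the response over all linear reductions.

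KEY WORDS: Convex order; Inverse probability weighting; Missing at random; Partial identification; Sufficient dimension reduction.

## 1. INTRODUCTION

Sufficient dimension reduction replaces a predictor vector $X\in\mathbb R^p$ by a few linear combinations that carry its information about a response $Y$. The smallest subspace with this property is the central subspace (Cook 1998). Sliced inverse regression (SIR; Li 1991) estimates directions in it from two matrices, $M=\operatorname{Cov}\{E(X|Y)\}$ and $\Sigma=\operatorname{Cov}(X)$.

Li and Lu (2008) extended SIR to incomplete predictors, using the augmented inverse probability weighting (AIPW) of Robins, Rotnitzky, and Zhao (1994). Write $X=(X_1^\top,X_2^\top)^\top$, where $W=(Y,X_1)$ is always observed and $X_2\in\mathbb R^q$. Let $R_j=1$ if $X_{2j}$ is observed and $R_j=0$ otherwise. Their marginal estimator, AIPW$_m$, is introduced under the assumption

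$$P(R_j=1\mid W,X_2)=\pi_j(W)>0,\qquad j=1,\dots,q. \tag{1}$$

We call (1) *marginal* missingness at random (MAR). It is weaker than *joint* MAR, under which the whole vector $R$ is independent of $X_2$ given $W$. For example, a laboratory may assay each marker with a fixed probability while the choice of markers assayed together depends on the specimen.

Li and Lu also tried a hybrid method, which runs ordinary SIR on the AIPW imputations. It did best in their simulations. They noted, however, that it targets the wrong covariance matrix, and they left its justification open.

In this article we ask what can be learned from (1) alone. We obtain three results.

1. We give an exact criterion for a covariance between two missing predictors to be identified, when the data agree with a jointly MAR law having a positive continuous density and a fixed set of possible patterns.
2. We determine asymptotically the whole identified set for the law of a fixed number of diffuse linear combinations of $X_2$. Here the data are assumed to agree with a well-conditioned conditionally normal model with independent indicators. The set consists of the laws dominated in convex order by the hybrid imputations.
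3. In the same setting, we show that the hybrid directions, if diffuse, are asymptotically minimax. The excess covariance that makes the hybrid inconsistent under joint MAR is exactly the allowance that (1) requires.

Later work on dimension reduction with missing predictors includes the imputation methods of Zhu, Wang, and Zhu (2012) and Yang and Wang (2019), and the method of Kim and Shin (2026) for missing blocks. To our knowledge, the gap between marginal and joint MAR has not been studied.

Other departures from MAR have been. Ma et al. (2024) allowed a bounded nonignorable component. Diakonikolas et al. (2025) let an adversary erase a fraction of each coordinate in a normal linear model, and found the optimal error up to constants. Their adversary can bias individual coordinates, which (1) forbids. Blanchet et al. (2023) showed that dropout training is minimax when nature applies independent multiplicative noise. The hybrid imputations have the form of dropout, but our adversary chooses the unobserved values and must reproduce the observed-data law. The least favorable mechanisms resemble balanced sampling (Deville and Tillé 2004), which controls weighted totals while preserving inclusion probabilities.

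Section 2 states the results, Section 3 gives two examples, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. IDENTIFICATION UNDER MARGINAL MISSINGNESS AT RANDOM

### 2.1 Compatible Laws and the Hybrid Predictors

Fix a law $P_0$ of $(W,X_2,R)$ satisfying (1). Let $\mathcal P$ be the set of laws that satisfy (1) and give the observed data $\{W,R,(X_{2j})_{R_j=1}\}$ the same distribution as $P_0$. No sample can distinguish between members of $\mathcal P$. The functions $\pi_j$ and $\psi_j(W)=E(X_{2j}|W)$ are common to all members, and $\mathcal P$ is convex.

The hybrid predictors are $\tilde X=(X_1^\top,\tilde X_2^\top)^\top$, where

$$\tilde X_{2j}=\psi_j(W)+\frac{R_j}{\pi_j(W)}\{X_{2j}-\psi_j(W)\}.$$

They are functions of the observed data. We assume that $\tilde\Sigma=\operatorname{Cov}(\tilde X)$ is finite, and we write $\Sigma_P=\operatorname{Cov}_P(X)$. For two laws, $\mu\le_{cx}\nu$ means that $\int f\,d\mu\le\int f\,d\nu$ for every convex $f$.

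**Lemma 1.** For every $P\in\mathcal P$, $E_P(\tilde X\mid Y,X)=X$. Hence, given $W$, the law of $X_2$ is dominated in convex order by that of $\tilde X_2$. Moreover, $M=\operatorname{Cov}\{E(\tilde X|Y)\}$ and $\Sigma_P\preceq\tilde\Sigma$.

Thus $M$ is identified, and so is its rank, the number of SIR directions. The law of each pair $(W,X_{2j})$ is also identified. The only entries of $\Sigma_P$ in doubt are the covariances between missing predictors.

### 2.2 Identification of the Predictor Covariance

**Theorem 1.** Suppose that $P_0$ is jointly MAR and that $X_2$ has a positive continuous density given $W$. Suppose also that the set $\mathcal R$ of patterns with positive conditional probability does not depend on $W$. For $j\ne l$, $\operatorname{Cov}_P(X_{2j},X_{2l})$ is constant over $\mathcal P$ if and only if, almost surely, the vector $\pi(W)$ lies outside the affine hull of $\{r\in\mathcal R:r_jr_l=0\}$.

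The criterion holds for monotone patterns. It also holds for two predictors that are sometimes observed together and never missing together. It fails for every pair when all $2^q$ patterns are possible. We next ask how large the resulting ambiguity is.

### 2.3 The Identified Set With Many Missing Predictors

We consider data that show no sign of a problem. For a constant $C>1$, assume that under $P_0$:

(i) Given $W$, $X_2\sim\mathcal N\{\psi(W),\Omega(W)\}$, and the eigenvalues of $\Omega(W)$ lie in $[1/C,C]$.

(ii) Given $W$, the variables $R_1,\dots,R_q,X_2$ are independent, and $1/C\le\pi_j(W)\le1-1/C$.

No other structure is imposed on $\psi$, $\Omega$, or $\pi$. A $q\times k$ matrix $B$ with orthonormal columns is *$\delta$-diffuse* if, almost surely, every row of $B$ and of $\Omega(W)B$ has norm at most $\delta$. Let $d_2$ denote the quadratic Wasserstein distance.

**Theorem 2.** For every $C$, $k$, and $\epsilon>0$, there is a $\delta>0$ with the following property in all dimensions. Assume (i) and (ii), and let $B$ be $\delta$-diffuse. Let $\mu_w$ be any measurable family of laws on $\mathbb R^k$ with

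$$\mu_w\le_{cx}\mathcal L(B^\top\tilde X_2\mid W=w). \tag{2}$$

Then there is a $P\in\mathcal P$ such that $d_2\{\mathcal L_P(B^\top X_2\mid W=w),\mu_w\}\le\epsilon$ for almost every $w$.

By Lemma 1, condition (2) is also necessary, so the description is asymptotically sharp. The law $P$ satisfies (1) exactly and has exactly the observed-data distribution of $P_0$. Only the agreement with $\mu_w$ is approximate.

*Remark 1.* At one extreme, $B^\top X_2$ can be nearly a function of $W$, however small the fixed missingness rate. At the other, it can be as dispersed as $B^\top\tilde X_2$, whose conditional covariance is

$$B^\top\Omega B+\sum_j(\pi_j^{-1}-1)\Omega_{jj}b_jb_j^\top, \tag{3}$$

where $b_j^\top$ is the $j$th row of $B$. The marginal variances $\Omega_{jj}$ appear in (3). Strong correlation among the missing predictors therefore does not reduce the excess, even though it makes them easy to impute under joint MAR.

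*Remark 2.* Let a loss $L(W,t)$ be convex and 1-Lipschitz in $t$, with $EL(W,B^\top\tilde X_2)$ finite. Then $\sup_{P\in\mathcal P}E_PL(W,B^\top X_2)$ is within $\epsilon$ of $EL(W,B^\top\tilde X_2)$.

### 2.4 A Minimax Property of Hybrid SIR

SIR successively maximizes

$$\frac{\beta^\top M\beta}{\beta^\top\Sigma_P\beta},$$

the largest squared correlation between $\beta^\top X$ and a function of $Y$ (Chen and Li 1998). We set $0/0=0$. For a subspace $\mathcal S$ and $i\le\dim\mathcal S$, let $\lambda_i(\mathcal S,P)$ be the maximum, over $i$-dimensional subspaces of $\mathcal S$, of the minimum of this ratio. These are the squared canonical correlations retained by $\mathcal S$. The values $\lambda_i(\mathbb R^p,P)$ are the SIR eigenvalues.

Define $\tilde\lambda_i(\mathcal S)$ in the same way, with $\tilde\Sigma$ in place of $\Sigma_P$. What the data guarantee for $\mathcal S$ is

$$\underline\lambda_i(\mathcal S)=\inf_{P\in\mathcal P}\lambda_i(\mathcal S,P).$$

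Lemma 1 gives $\underline\lambda_i(\mathcal S)\ge\tilde\lambda_i(\mathcal S)$ without distributional assumptions.

The population target of hybrid SIR is $\tilde{\mathcal S}=\tilde\Sigma^{-1}\operatorname{Span}(M)$, of dimension $d=\operatorname{rank}(M)$. Call a subspace *diffuse* if the $X_2$-parts of its vectors lie in the span of a $\delta$-diffuse $q\times k$ matrix.

**Theorem 3.** Assume (i) and (ii), and that $\operatorname{Cov}(X_1)$ is nonsingular. For every $\epsilon>0$ there is a $\delta=\delta(C,k,\epsilon)>0$ such that the following hold.

1. If $\mathcal S$ is diffuse, then $\tilde\lambda_i(\mathcal S)\le\underline\lambda_i(\mathcal S)\le(1+\epsilon)\tilde\lambda_i(\mathcal S)$.
2. If $\tilde{\mathcal S}$ is diffuse, then a single $P\in\mathcal P$ satisfies $\lambda_i(\mathbb R^p,P)\le(1+\epsilon)\tilde\lambda_i(\tilde{\mathcal S})$ for all $i\le d$. Hence $\underline\lambda_i(\mathcal S)\le(1+\epsilon)\underline\lambda_i(\tilde{\mathcal S})$ for every subspace $\mathcal S$ of dimension at least $i$, diffuse or not.
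3. If $W=Y$ and $b$ is a $\delta$-diffuse unit vector, then some $P\in\mathcal P$ has $\lambda_1\{\operatorname{Span}(b),P\}\ge b^\top Mb/(b^\top Mb+\epsilon)$.

Part 2 says that the hybrid eigenvalues are asymptotically sharp lower bounds for the true ones, and that no linear reduction has a better guarantee. Part 3 says that any diffuse direction with nonnegligible signal could be an almost perfect one.

## 3. EXAMPLES

Both examples are exact population calculations with $W=Y$.

### 3.1 Two Missing Predictors

Let $(Y,X_{21},X_{22})$ be centered normal with unit variances. Let $\operatorname{Cov}(X_2,Y)=(a,0)^\top$ and $\operatorname{Cov}(X_{21},X_{22})=\pm\varrho$, where $\varrho>0$ and $0<a^2<1-\varrho^2$. Both choices of sign give normal linear models. Their central subspaces are spanned by $(1,\mp\varrho)^\top$, which are nearly orthogonal when $\varrho$ is near 1.

Let $f_\pm(x|y)$ be the two conditional densities, and put $h=\min(f_+,f_-)/2$. Give each of the patterns $(1,1)$ and $(0,0)$ the subdensity $h$. Give each of the other two patterns the subdensity $f_\pm/2-h$. Then (1) holds with $\pi_1=\pi_2=1/2$, and $P(R_1R_2=1|Y)$ is a positive constant.

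Because $f_+$ and $f_-$ have the same univariate margins, the two observed-data laws coincide. No estimator is consistent for both central subspaces, although logistic models for $R_1$, $R_2$, and $R_1R_2$ given $Y$ are all correct.

Consistency of AIPW$_m$ thus needs more than (1), for instance that each product $R_jR_l$ is also independent of $X_2$ given $W$. We have not seen the appendix listing the conditions of Theorem 2 of Li and Lu (2008), and those conditions may include this.

### 3.2 Many Missing Predictors

Let $X=\Lambda Y+e$, where $Y\sim\mathcal N(0,1)$ and $e\sim\mathcal N(0,\Omega)$ are independent. Let $\Omega$ consist of $2\times2$ diagonal blocks with unit variances and correlation $1-s$, where $0<s<1$. Put

$$v_\pm=q^{-1/2}(1,\pm1,1,\pm1,\dots)^\top,\qquad \Lambda=v_++\sqrt s\,v_-.$$

Suppose each entry is observed independently with probability $\pi\in(0,1)$, and write $\kappa=\pi^{-1}-1$.

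AIPW$_m$ targets the direction $\beta=\Omega^{-1}\Lambda$ and the eigenvalue $a/(1+a)>3/5$, where $a=1+1/(2-s)$. By Theorem 3, as $q\to\infty$ the guarantee for this direction tends to

$$\frac{a^2}{a^2+a+\kappa\|\beta\|^2}.$$

Since $\|\beta\|^2\ge1/s$, this is arbitrarily small for small $s$. The hybrid direction guarantees at least $1/(3+\kappa)$ for every $s$ and $q$.

For $\pi=.9$ and $s=.001$, AIPW$_m$ reports .60 and in the limit guarantees .02. The hybrid reports .33 and guarantees .33.

## 4. DISCUSSION

With many missing predictors, the difference between marginal and joint MAR can be large. If joint MAR is credible, AIPW$_m$ has the right target. If only (1) is credible, hybrid SIR gives valid lower bounds on the canonical correlations, and under the conditions of Theorem 3 these cannot be appreciably improved.

Our results have several limits. They concern population quantities, and we give no rate for $\delta$. Theorems 2 and 3 do not cover directions concentrated on a few missing predictors, so they do not explain the simulations of Li and Lu (2008).

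Members of $\mathcal P$ are also not required to satisfy the linearity condition or to have a small structural dimension. Section 3.1 shows that those assumptions do not in general restore identification. How much they shrink the set in Theorem 2 remains open.

## APPENDIX: PROOFS

### A.1 Proofs of Lemma 1 and Theorem 1

The identity in Lemma 1 follows from (1). Its other assertions follow by Jensen's inequality and iterated expectation.

For Theorem 1, put $\mathcal R_0=\{r\in\mathcal R:r_jr_l=0\}$. If $\pi(w)$ is outside the affine hull of $\mathcal R_0$, there is an affine function $\ell_w$ that vanishes on $\mathcal R_0$ and has $\ell_w\{\pi(w)\}=1$. Then $\ell_W(R)X_{2j}X_{2l}$ is observable. By (1), its conditional mean given $W$ is $E_P(X_{2j}X_{2l}|W)$ for every $P\in\mathcal P$.

Conversely, suppose that $\pi(w)=\sum_{r\in\mathcal R_0}\alpha_r(w)r$ with $\sum_r\alpha_r(w)=1$, on a set of positive probability. Choose a bounded, compactly supported $h(x)$ that integrates to zero in $x_j$ and in $x_l$, with $\int x_jx_lh(x)\,dx=1$. On that set, add $t(w)\alpha_r(w)h(x)$ to the conditional density of $(X_2,R)$ for each $r\in\mathcal R_0$. Here $t(w)\in(0,1]$ is measurable and small enough to preserve positivity.

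The observed law is unchanged, because each affected pattern hides $x_j$ or $x_l$. Condition (1) persists, because $\sum_r\alpha_r(r-\pi)=0$. The means are unchanged, and the covariance increases strictly. ∎

### A.2 Three Auxiliary Lemmas

From here on, $n$ is a combinatorial parameter tending to infinity, not a sample size.

**Lemma A.1.** (a) Let $K$ take finitely many values in an affine space. Suppose it has mean $\bar K$, satisfies $\|K-\bar K\|\le a$, and has variance at least $v$ in every unit direction of that space. Let $\ell$ be a law with mean $\bar K$, supported on finitely many points of the space within distance $v/a$ of $\bar K$. Then $K$ can be coupled with $\hat K\sim\ell$ so that $E(K|\hat K)=\hat K$.

(b) Take a simple random sample of a fixed fraction in $(0,1)$ from a population of size proportional to $n$. Suppose there is a fixed number of types, with proportions bounded away from zero. There is an event of probability $1-o(1)$, defined by the sample counts and independent randomization, given which the counts:

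- have their original mean;
- lie within $n^{2/3}$ of that mean;
- have variance of order $n$ in every unit direction with zero sum.

*Proof.* For a point $f$ of the space, put

$$\omega_f(K)=1+(f-\bar K)^\top\operatorname{Cov}(K)^+(K-\bar K).$$

Then $E\omega_f=1$, $E(K\omega_f)=f$, and $|\omega_f-1|\le a\|f-\bar K\|/v$. For (a), take $P(\hat K=f|K)=\ell(f)\omega_f(K)$.

For (b), first condition on a deviation of at most $n^{2/3}$. By the inequality of Hoeffding (1963), this changes the mean and covariance by less than any power of $1/n$. Form $\omega_f$ for the conditioned law, with $f$ the original mean. Retain the outcome with probability $\omega_f/\max\omega_f$, which is uniformly $1-o(1)$. ∎

The next lemma is the core of the construction. Consider a fixed number of urns $u$, each assigned to a class $g(u)\in\{1,\dots,G\}$. Urn $u$ has $n_u$ units, with $n_u/n$ fixed and positive. Each unit carries an *own letter* $x$ and a *companion letter* $z=(z_1,\dots,z_m)$, from a fixed finite product alphabet that may depend on the urn.

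Assume that the joint law of the letters is invariant under permutations within urns. Assume also that their counts $T_u(x,z)$ are within $n^{.95}$ of $n_uf_u(x,z)$, for fixed positive probabilities $f_u$.

Independently, draw from each urn a simple random sample of fixed fraction $\bar p_u\in(0,1)$, and draw independent uniform indices $I_1,\dots,I_G\in\{1,\dots,m\}$. The *visible data* are:

- the samples and the indices;
- the own letters of the sampled units;
- for every unit, the components $z_i$ with $i\ne I_{g(u)}$.

Let $K=\{K_u(x)\}$ list the sampled own-letter counts divided by $\bar p_u$. Let $J$ list the companion-letter counts of the whole urns. Let $S$ be a random signal in a fixed finite set, drawn with probabilities that depend only on $K$ and are bounded below by a positive constant.

**Lemma A.2.** For large $n$, one can construct new letters and samples, keeping the same indices, such that:

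(a) The visible data have their original law.

(b) The indices are independent of the new letters. Given the new letters and the indices of the other classes, each unit of urn $u$ is sampled with probability $\bar p_u$.

(c) On an event $\mathcal E$ of probability $1-o(1)$, the new own-letter counts are within $O(1)$ of $E(K\mid J,S,\mathcal E)$.

*Proof.* Let $T_u^1$ be the table of sampled letters, and write $T=(T_u)$. Given $T$, apply Lemma A.1(b) independently in each urn, and let $\mathcal E$ be the intersection of the resulting events. Given $T$, the mean of $T_u^1$ is $\bar p_uT_u$ both on $\mathcal E$ and off it. Off $\mathcal E$, we leave the tables unchanged.

Given $(T,\mathcal E)$, $K$ has variance at least a multiple of $n$ in every unit direction that sums to zero in each urn. Conditioning on $S$ multiplies each probability by at least a positive constant, so this bound persists. By the law of total variance, it also holds given $(J,S,\mathcal E)$.

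The range of $K$ is $O(n^{.95})$. Lemma A.1(a) therefore applies to an unbiased rounding of its conditional mean. It gives an integer vector $\hat K$, with urn totals $n_u$ and within $O(1)$ of $E(K|J,S,\mathcal E)$, such that

$$E(K\mid\mathcal G)=\hat K,\qquad \mathcal G=(J,S,\hat K,\mathcal E).$$

Fix an urn and reference letters $x^\circ,z^\circ$. Define $T^*_u=\lfloor n_uf_u\rfloor$ outside row $x^\circ$ and column $z^\circ$. Fill in that row and column so that the margins are $\hat K_u$ and $J_u$.

Next define an integer table $T'_u$. Outside column $z^\circ$, let it be an unbiased random rounding of $\bar p_uT_u^*$. Fill in that column so that the row sums are $\bar p_uK_u$. Then $E(T'_u|\mathcal G)=\bar p_uT^*_u$.

The difference $D=T'_u-T_u^1$ has zero row sums and entries $O(n^{.95})$. Let $D^{(i)}$ be its image, as a signed measure, when $z_1,\dots,z_i$ are reset to their reference values. Thus $D^{(0)}=D$ and $D^{(m)}=0$. With $I=I_{g(u)}$, define the new sampled and unsampled tables by

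$$T_u^{1*}=T_u^1+m\{D^{(I-1)}-D^{(I)}\},\qquad T_u^{0*}=T_u^*-T_u^{1*}.$$

These are integer tables within $O(n^{.95})$ of $\bar p_un_uf_u$ and $(1-\bar p_u)n_uf_u$. They are therefore nonnegative. Arrange the units of each urn uniformly at random according to the tables.

The term in braces sums to zero over $z_I$, and $T^*_u$ has companion margin $J_u$. The visible counts are thus unchanged, and permutation invariance gives (a).

Averaging $T_u^{1*}$ over $I$ gives $T'_u$. Hence its conditional mean, given $\mathcal G$ and the other indices, is $\bar p_uT_u^*$. The new letters are a uniform arrangement of $T^*$, which is determined by $\mathcal G$. A unit is sampled with conditional probability $T_u^{1*}/T_u^*$, evaluated at its letter. This gives (b) on $\mathcal E$. Off $\mathcal E$, the same argument applies with $T$ in place of $\mathcal G$. Part (c) holds by construction. ∎

**Lemma A.3.** Let $h=n^{-2/5}$, and let $\xi'$ be $\mathcal N(0,1-2h^2/3)$ conditioned on $|\xi'|\le\log n$. For $|s|\le n^{-1/2}\log n$, let $a\in\{-1,0,1\}$ be independent of $\xi'$, with mean $s/h$ and variance $2/3$. Uniformly in $s$, the $\mathcal N(s,1)$ density is at least $1-o(1/n)$ times the density of $ha+\xi'$.

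*Proof.* Let $f$ be the $\mathcal N(0,1-2h^2/3)$ density. The variables $ha$ and $\mathcal N(s,2h^2/3)$ have the same first two moments. For $|v|\le2\log n$, expand $f(v-t)/f(v)$ to second order in $t$ and average over each variable. Both averages are $1+o(1)$, and they differ by $O(h^3\log^3n)=o(1/n)$. The truncation has probability $o(1/n)$, and it confines $ha+\xi'$ to $|v|\le2\log n$. ∎

### A.3 Proof of Theorem 2

We use two published results.

- *Paving* (Marcus, Spielman, and Srivastava 2015, thm. 6.1). For each $\eta>0$, the coordinates of any symmetric matrix $H$ with zero diagonal can be partitioned into a number of sets depending only on $\eta$, so that each diagonal block has norm at most $\eta\|H\|$.
- *Martingale coupling* (Strassen 1965). If $\mu\le_{cx}\nu$ are laws on $\mathbb R^k$ with finite means, there are $\Xi\sim\mu$ and $\Theta\sim\nu$ with $E(\Theta|\Xi)=\Xi$.

**Step 1: Reduction.** Fix $W=w$. Put $Z=X_2-\psi(w)$ and $\tilde Z_j=R_jZ_j/\pi_j$, and center $\mu_w$ accordingly.

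Call a law of $(Z,R)$ *balanced* if $E(R|Z)=\pi$. Call two laws *equivalent* if they give $(R,Z_R)$ the same distribution. A *replacement* is a balanced law equivalent to the reference law in (i) and (ii). Both properties are linear. Thus we obtain a replacement whenever we exchange a balanced mixture component of the reference law for an equivalent balanced law.

It suffices to find a suitable replacement for each $w$. The requirements are Borel in $w$ and the law, so the Jankov–von Neumann theorem (Kechris 1995, thm. 18.1) gives a selection that is measurable after modification on a null set.

Suppose the assertion fails along a sequence of instances with $\delta\to0$. We repeatedly use one elementary bound. Consider a linear or quadratic form in independent bounded centered variables, with coefficients $u_jv_j$ or $u_i\Omega_{ij}u'_j$. If $u,u',v$ have bounded norms and $u,u'$ have entries $O(\delta)$, then its variance is $O(\delta^2)$.

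Given $R$, $B^\top\tilde Z$ is normal, and by this bound its covariance concentrates at (3). Along a subsequence, (3) tends to a nonsingular $V$, and $B^\top\tilde Z$ converges in law to $\mathcal N(0,V)$.

Convex order bounds the fourth moments of the targets, and those of $B^\top Z$ under every replacement. We may therefore assume that the targets converge to some $\mu\le_{cx}\mathcal N(0,V)$. For a contradiction, it suffices to approximate $\mu$ arbitrarily well in the weak topology.

Take a martingale coupling $(\Xi,\Theta)$ of $\mu$ and $\mathcal N(0,V)$, and let $S$ be a fine finite quantization of $\Xi$. Then $E(\Theta|S)=E(\Xi|S)$ is close to $\Xi$. Approximate the functions $P(S=s|\Theta=t)$ in mean square by continuous functions $\phi_s(t)$ that sum to 1 and are bounded away from zero.

Write $\mu(V)$ for the law of $E(\Theta|S)$ when $S$ is drawn with probabilities $\phi_s(\Theta)$. It is as close to $\mu$ as we wish, and it is continuous in $V$. Fix the $\phi_s$, and then fix a small $\eta$ with $1/\eta$ an integer.

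**Step 2: A normal decomposition.** Let $\Delta=\operatorname{diag}(\Omega)$. By paving and further refinement, partition the coordinates into $G=G(\eta,C)$ classes, some possibly empty, with projections $Q_g$, such that

$$\|Q_g(\Omega-\Delta)Q_g\|\le\eta,\qquad \pi_j+\eta\le p_g\le\pi_j+2\eta\quad\text{for $j$ in class $g$}.$$

Here the $p_g$ are fixed multiples of $\eta$. Put $\bar p_g=p_g+\eta<1$, and choose $m$ with $(1-1/m)^G\ge1-\eta$. Define

$$\hat\Omega=\Omega-\sum_gQ_g(\Omega-\Delta)Q_g,\quad A=B^\top\Omega B,\quad U=\Omega BA^{-1},\quad\Phi=(U,\Delta B).$$

Pass to a subsequence along which $A$ converges, $B^\top Q_g\Delta B\to D_g$, and $B^\top Q_g\Phi\to F_g$. The last $k$ columns of $F_g$ equal $D_g$. The blocks formed by the first $k$ columns sum to the identity over $g$.

Split each class $g$ into $n$ *groups* $c$, with projections $\Pi_c$, by assigning its coordinates independently and uniformly. We write $c\in g$. Independently for each $g$, split the coordinates outside class $g$ in the same way into $m$ sets, with projections $Q_{gi}$. For $c\in g$, put

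$$H_c=\sqrt n\,(\Pi_c-Q_g/n)B,\qquad L_{ci}=Q_{gi}\Omega H_c.$$

Then $\hat\Omega H_c=\Delta H_c+\sum_iL_{ci}$.

For fixed $n$, the variance bound of Step 1 shows that the following hold up to errors tending to zero in probability:

$$\begin{gathered}H_c^\top\Omega H_{c'}\approx1_{\{c'\in g\}}(1_{\{c=c'\}}-1/n)D_g,\qquad B^\top\Omega H_c\approx0,\qquad B^\top L_{ci}\approx0,\\ nB^\top\Pi_c\Phi\approx F_g,\qquad n\Phi^\top\Pi_c\Phi\approx\Phi^\top Q_g\Phi.\end{gathered}\tag{A.1}$$

Let $n\to\infty$ through multiples of $\eta^{-2}$, so slowly that all these errors are at most $n^{-2}$ with probability $1-o(1)$. Condition on splits for which this holds.

Put $\Gamma_g=\{D_g+(\eta/G)I_k\}^{-1}$ and $\rho=(1+2C\eta)^{-1}$. Take independent $\theta\sim\mathcal N(0,\rho^2A)$ and $\zeta_{c0}\sim\mathcal N(0,\rho^2\Gamma_g)$.

By (A.1), the matrix $\mathbf B$ with blocks $BA^{-1/2}$ and $H_c\Gamma_g^{1/2}$ satisfies $\|\Omega^{1/2}\mathbf B\|\le1+o(1)$. Since $\|\hat\Omega-\Omega\|\le\eta$,

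$$\operatorname{Cov}\Big(U\theta+\sum_c\hat\Omega H_c\zeta_{c0}\Big)\preceq\rho^2\{1+C\eta+o(1)\}^2\Omega\preceq\Omega-\frac\eta2I_q.$$

Put $\zeta_{ci}=\zeta_{c0}+\gamma\xi_{ci}$ for $1\le i\le m$. Here $\xi_{ci}\in\mathbb R^k$ and $\xi_c\in\mathbb R^{2k}$ are independent standard normal vectors. By (A.1), both $\sum_{c,i}L_{ci}L_{ci}^\top$ and $n\sum_c\Pi_c\Phi\Phi^\top\Pi_c$ have norms bounded uniformly in $n$. For a small fixed $\gamma>0$, we can therefore represent $Z\sim\mathcal N(0,\Omega)$ as

$$Z=N_0+U\theta+\sum_c\Big(\Delta H_c\zeta_{c0}+\sum_{i=1}^mL_{ci}\zeta_{ci}+\gamma\sqrt n\,\Pi_c\Phi\xi_c\Big),$$

with an independent normal remainder $N_0$.

**Step 3: Passing to letters.** The vector $\zeta_c=(\zeta_{c0},\dots,\zeta_{cm})$ has a fixed nonsingular normal density for each class. Approximate this density from below by a step function on a fine, large, symmetric product grid. Then, with probability $1-\eta/2$, $\zeta_c$ is *regular*, meaning that it is the sum of a grid point $y_c$ and an independent uniform offset. Every grid point has positive probability, and $Ey_c=0$. We can also require $\operatorname{Cov}(y_{c0})$ to be within $\eta/G$ of $\rho^2\Gamma_g$.

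With probability $1-o(1)$, every class has at least $(1-\eta)n$ regular groups. Condition on such a set of regular groups. In each class, the first $(1-\eta)n$ of them form one urn, and the other $\eta n$ groups form a second urn.

In the second urn set $y_c=0$. Absorb all terms involving $\zeta_c-y_c$ into the remainder, which we now call $N_1$. Put

$$t_g=\Big(\theta^\top,\,-n^{-1/2}\sum_{c\in g}y_{c0}^\top\Big)^\top.$$

Expanding $H_c$ gives

$$Z=N_1+\sqrt n\sum_c\Pi_c\Big\{\Delta By_{c0}+\gamma\Phi\Big(\frac{t_g}{\gamma\sqrt n}+\xi_c\Big)\Big\}+\sum_{c,i}L_{ci}y_{ci}.$$

With probability $1-o(1)$, all entries of the $t_g$ are at most $\gamma\log n$ in absolute value. On that event, apply Lemma A.3 to the $2kGn$ coordinates of the $\xi_c$, conditionally on $\theta$ and the $y_c$. A mixture component of mass $1-o(1)$ then has the form

$$Z^\circ=N+\sqrt n\sum_c\Pi_c(\Delta By_{c0}+\gamma h\Phi a_c)+\sum_{c,i}L_{ci}y_{ci}. \tag{A.2}$$

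Here $a_c\in\{-1,0,1\}^{2k}$, and $N$ is independent of all the $y_c$ and $a_c$.

Take $x_c=(y_{c0},a_c)$ as the own letter and $z_c=(y_{c1},\dots,y_{cm})$ as the companion letter. Their law is invariant under permutations within urns. Given $\theta$ and the $y_c$, each $a_c$ is uniform up to an error $O(n^{-1/10}\log n)$. The count condition of Lemma A.2 therefore holds with probability $1-o(1)$, and we condition on it too.

The law of the letters, listed by urn, does not depend on the splits or on which groups are regular.

**Step 4: The missingness indicators.** In each class, select $p_gn$ groups by simple random sampling, and draw independent uniform indices $I_1,\dots,I_G$. For $j$ in class $g$, set $R_j=1$ exactly when all of the following hold:

- the group containing $j$ is selected;
- for every $g'\ne g$, $j$ is outside the set with projection $Q_{g'I_{g'}}$;
- an independent coin, with success probability $\pi_j/\{p_g(1-1/m)^{G-1}\}\le1$, succeeds.

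Averaged over the original random splits, the $R_j$ are independent Bernoulli$(\pi_j)$ variables, independent of $Z$. This is the reference law. Given the splits, $R$ is still independent of $Z$ and has mean $\pi$.

Apply Lemma A.1(b) to the numbers of groups selected from the two urns of each class. After discarding mass $o(1)$, each group still has inclusion probability $p_g$, and neither urn contributes more than a fraction $\bar p_g$ of its groups. The selection can then be generated in two stages. First, draw a simple random sample of fraction $\bar p_g$ from each urn. Second, take a uniform subsample of independent random size, in which each member is retained with probability $p_g/\bar p_g$.

We have now isolated a balanced component of the reference law, of mass $1-o(1)$. In this component, $Z$ is given by (A.2) and the first-stage samples are as in Lemma A.2. Define

$$\tau_g(x_c)=n^{-1/2}(D_gy_{c0}+\gamma hF_ga_c),\qquad\hat\theta=\sum_{u,x}K_u(x)\tau_{g(u)}(x).$$

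Apply Lemma A.2 with signal probabilities $\phi_s(\hat\theta)$. Build $(Z^*,R^*)$ from the new letters and samples by the same formulas, keeping $N$, the coins, and the second-stage randomization independent.

If $R_j=1$, coordinate $j$ of (A.2) involves only $N$ and visible letters. By Lemma A.2(a), the new law is equivalent to the old one. The indicator $R_j^*$ involves the sample of its own class and the indices of the other classes. By Lemma A.2(b), $E(R_j^*|Z^*)=\pi_j$. Exchanging the old component for the new one therefore gives a replacement.

**Step 5: The limiting law.** By (A.1), $B^\top(Z^\circ-N)=\sum_c\tau_g(x_c)+o(1)$ uniformly over the letters. The same holds for $Z^*$ and the new letters.

By the choice of $a_c$,

$$\gamma hn^{-1/2}\sum_{c\in g}a_c=t_g+o_p(1).$$

This also holds with the sum replaced by its weighted sample version. The terms in $D_g$ then cancel, giving $\sum_c\tau_g(x_c)=\theta+o_p(1)$ and

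$$\hat\theta=\theta+\sum_gD_g\,n^{-1/2}\sum_{c\in g}\Big(\frac{1_{\{c\text{ sampled}\}}}{\bar p_g}-1\Big)y_{c0}+o_p(1).$$

The events on which we conditioned the letters have probability $1-o(1)$, and $\hat\theta$ has a bounded second moment. Those events do not affect the limits below.

Apply the central limit theorem for simple random sampling (Hájek 1960). Conditionally on the $y_c$, the law of $\hat\theta$ converges in probability to $\mathcal N(0,V_\eta)$, where

$$V_\eta=\rho^2\lim A+(1-\eta)\sum_g(\bar p_g^{-1}-1)D_g\operatorname{Cov}(y_{c0})D_g.$$

The covariance here is that of a group in the first urn. Since $\|D_g\Gamma_gD_g-D_g\|\le\eta/G$ and $\sum_gD_g\preceq CI_k$, we have $V_\eta=V+O(\eta)$.

The counts $J$ are functions of the $y_c$. Bayes' formula and uniform integrability therefore show that $E(\hat\theta\mid J,S,\mathcal E)$ converges in law to $\mu(V_\eta)$. By Lemma A.2(c), and because $\tau_g=O(n^{-1/2})$, so does $\sum_c\tau_g(x_c^*)$.

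Finally, average over the splits and the regular sets. The remainder $N$ is still independent of the old and new letters listed by urn. The law of $B^\top Z^\circ$ converges to $\mathcal N(0,\lim A)$, and that of $\sum_c\tau_g(x_c)$ converges to $\mathcal N(0,\rho^2\lim A)$. Dividing characteristic functions shows that $B^\top N$ converges to $\mathcal N\{0,(1-\rho^2)\lim A\}$.

Under the replacement, $B^\top Z$ thus converges to the convolution of this law with $\mu(V_\eta)$. For small $\eta$, the convolution is arbitrarily close to $\mu(V)$. This is the required contradiction. ∎

### A.4 Proof of Theorem 3

For $P\in\mathcal P$, put $E_P=\tilde\Sigma-\Sigma_P\succeq0$. Its only nonzero block is

$$E\{\operatorname{Cov}(\tilde X_2|W)-\operatorname{Cov}_P(X_2|W)\}.$$

Also, $\beta^\top\tilde\Sigma\beta\ge\beta^\top\Sigma_{P_0}\beta\ge\|\beta_2\|^2/C$, where $\beta_2$ is the $X_2$-part of $\beta$.

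Apply Theorem 2 with equality in (2). For any fixed $t\in(0,1)$ and small enough $\delta$, it gives $P_1\in\mathcal P$ with

$$\beta^\top E_{P_1}\beta\le t^2\beta^\top\tilde\Sigma\beta$$

for all $\beta$ in the given diffuse subspace. Together with Lemma 1, this proves part 1.

For part 2, take that subspace to be $\tilde{\mathcal S}$, and put $P=(1-t)P_1+tP_0$. By (3), $\tilde\Sigma\preceq(1+C^3)\Sigma_{P_0}$. Hence $\Sigma_P\succeq t\tilde\Sigma/(1+C^3)$.

Change coordinates so that $\tilde\Sigma=I_p$. Then $\tilde{\mathcal S}=\operatorname{Span}(M)$ and $0\preceq E_{P_0},E_{P_1}\preceq I_p$. For a unit vector $\beta\in\tilde{\mathcal S}$, we have $\|E_{P_1}\beta\|\le t$, and so $\|E_P\beta\|\le2t$. The identity $\Sigma_P^{-1}=I_p+E_P+E_P\Sigma_P^{-1}E_P$ gives

$$\beta^\top\Sigma_P^{-1}\beta\le1+2t+4t(1+C^3).$$

Write $M=\Lambda\Lambda^\top$, where $\Lambda$ has $d$ columns. For small $t$, the last display yields $\Lambda^\top\Sigma_P^{-1}\Lambda\preceq(1+\epsilon)\Lambda^\top\Lambda$. The eigenvalues of $\Lambda^\top\Sigma_P^{-1}\Lambda$ are the $\lambda_i(\mathbb R^p,P)$, and those of $\Lambda^\top\Lambda$ are the $\tilde\lambda_i(\tilde{\mathcal S})$. Since $\lambda_i(\mathcal S,P)\le\lambda_i(\mathbb R^p,P)$ for every $\mathcal S$, part 2 follows.

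For part 3, apply Theorem 2 with $\mu_w$ the point mass at $b^\top\psi(w)$ and with accuracy $\sqrt\epsilon$. Then $\operatorname{Var}_P(b^\top X)\le b^\top Mb+\epsilon$. ∎
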